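# The Sharp Control Energy for Small-Time Blow-Up of the 2D Landau–Lifshitz–Gilbert Equation with Control in the Effective Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Landau–Lifshitz–Gilbert equation with damping $\alpha>0$ and unit gyromagnetic factor on a smooth bounded planar domain, with Neumann boundary condition. The effective field is the exchange field plus a control $u$. For every fixed $H^2$ initial state satisfying the boundary condition, we prove that the infimum of the control energies $\|u\|^2_{L^2(0,T;H^1)}$ that make the regular solution blow up by time $T$ is
$$\Big(\frac{\pi}{2\alpha^2}+o(1)\Big)\frac{(\log\log(1/T))^2}{T\log(1/T)}\qquad\text{as }T\to0.$$
This is smaller than the order $1/T$ predicted by scaling. In particular, no smallness condition in $L^1(0,T;H^1)$ prevents blow-up. We also obtain a lifespan estimate whose dependence on the $H^2$ norm of the initial state is optimal on the disc.

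## 1. Introduction

The Landau–Lifshitz–Gilbert (LLG) equation describes how the magnetization of a ferromagnet precesses around an effective field and relaxes towards it. Fast switching requires strong applied fields. It is therefore natural to ask how strong a field may be before the magnetization becomes singular.

Let $\Omega\subset\mathbb R^2$ be a bounded smooth domain with outward normal $\nu$, and let $\alpha>0$ be the damping constant. With exchange energy, an applied field $u$ and gyromagnetic factor one, the magnetization $m:\Omega\times[0,T]\to\mathbb S^2$ solves
$$\begin{cases}m_t=m\times(\Delta m+u)-\alpha\, m\times\big(m\times(\Delta m+u)\big)&\text{in }\Omega\times(0,T],\\ \partial_\nu m=0&\text{on }\partial\Omega\times[0,T],\\ m(\cdot,0)=m_0&\text{in }\Omega.\end{cases}\tag{1.1}$$
We always assume
$$m_0\in H^2(\Omega),\qquad \partial_\nu m_0=0\text{ on }\partial\Omega,\qquad |m_0|=1.\tag{1.2}$$

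Patnaik and Kumarasamy [11] studied a tracking problem for (1.1) in which the field is penalized by the *control energy*
$$\|u\|^2_{L^2(0,T;H^1)}=\int_0^T\!\!\int_\Omega\big(|u|^2+|\nabla u|^2\big)\,dx\,dt .$$
Their analysis rests on two existence theorems for regular solutions, which extend those of Carbou and Fabrie [2]. The solution is global if $\|\nabla m_0\|^2_{L^2}+\|u\|^2_{L^2(0,T;L^2)}$ is small. For general data, their proof gives existence on $[0,T]$ when
$$\int_0^T\big(1+\|u\|_{H^1}^2\big)\,dt\le c\,\big(1+\|m_0\|_{H^2}^2\big)^{-4}.\tag{1.3}$$
We determine how far (1.3) can be improved.

Regularity in two dimensions is governed by concentration of energy [14, 7]. Continuation criteria are given in [12] for (1.1) and in [5] for the uncontrolled equation on $\mathbb R^2$; the latter paper also treats energy thresholds. Blow-up was constructed for the harmonic map heat flow in [3, 6]. For the uncontrolled LLG equation on $\mathbb R^2$ it was constructed, with precise rates, in [17, 15]. Van den Berg and Williams [1] identified equivariant blow-up on a disc as a codimension-one phenomenon, using formal asymptotics and computation. On the control side, strong fields are used in [10, 9] to drive a state towards a constant. Xiang [16] showed that a boundary control can make the corotational heat flow blow up arbitrarily fast. To our knowledge, even the order of the least energy of a field causing blow-up of (1.1) in a short time was not known.

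Our contributions are the following.

**Lifespan of (1.1).** If the control energy is at most $K$, the lifespan is at least
$$c\,\big(1+\|\Delta m_0\|_{L^2}^2+K\log(2+K)\big)^{-1}.$$
This follows from a finer criterion (Theorem 2.1). The power of $\|\Delta m_0\|_{L^2}$ is optimal on the disc (Theorem 2.2). To prove this, we give a short self-contained construction of blow-up without control, from smooth data that omit a point of $\mathbb S^2$. It gives no blow-up rate, but it is stable under equivariant perturbations of a one-parameter family of data.

**Sharp control energy for blow-up.** For every $\Omega$ and every fixed $m_0$ satisfying (1.2), the infimum of the lifespans over controls of energy at most $K$ is
$$\Big(\frac{\pi}{2\alpha^2}+o(1)\Big)\frac{(\log\log K)^2}{K\log K}\qquad\text{as }K\to\infty$$
(Theorem 2.3). The constant depends on neither $\Omega$ nor $m_0$.

The mechanism uses both the position of $u$ in the effective field and the $H^1$ form of its energy. Put $N=\log(1/T)$. Through the damping term, a field of strength $H$ antiparallel to $m$ multiplies the exchange energy of small perturbations by $e^{2\alpha HT}$. Maintaining it on a ball of radius about $\sqrt T$ next to $\partial\Omega$ costs only $2\pi H^2T/N$, because that ball has small capacity. A perturbation of exchange energy $1/N$ can be created at the lower-order cost $1/(TN)$. It grows to order one when $2\alpha HT=\log N$, which gives the constant $\pi/(2\alpha^2)$. Our construction obtains only maps that omit a point in this way, and the subsequent collapse must cost essentially nothing. This is why we need the stable blow-up result above.

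Section 2 contains the tools and the main results. Section 3 proves the lifespan estimate, Section 4 treats blow-up without control, and Section 5 constructs the nearly optimal controls.

## 2. Function Spaces and Main Results

### 2.1. Function Spaces and Inequalities

We write $\|\cdot\|$ for the spatial $L^2$ norm. We identify $\mathbb R^2=\mathbb C$ and $\mathbb R^3=\mathbb C\times\mathbb R$, and put $e_3=(0,0,1)$ and $\kappa=\alpha+i$. We fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Controls are extended by zero in time.

A *regular solution* on $[0,T]$ is a solution in $L^2(0,T;H^3)\cap H^1(0,T;H^1)\subset C([0,T];H^2)$.

**Proposition 2.1** ([11, Theorem 2.1 and its proof]). *Let $m_0$ satisfy (1.2) and let $u\in L^2(0,T;H^1)$. Regular solutions are unique and satisfy $|m|=1$. One exists on $[0,T]$ if (1.3) holds with a suitable $c=c(\Omega,\alpha)>0$.*

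The proof in [11] is written for $\alpha=1$ and uses only $\alpha>0$. Let $T^*(m_0,u)$ be the lifespan of the maximal regular solution. By Proposition 2.1, if $T^*<\infty$ then $\|m(t)\|_{H^2}\to\infty$ as $t\uparrow T^*$. We call this *blow-up*. With $\tau=\Delta m+|\nabla m|^2m$, the equation becomes
$$m_t=\alpha\tau+m\times\tau+m\times u+\alpha\big(u-(u\cdot m)m\big).\tag{2.1}$$

If $\partial_\nu g=0$, then (see [11, Section 2.1])
$$\begin{gathered}\|D^2g\|\le C\|\Delta g\|,\qquad \|\nabla g\|_{L^4}^2\le C\|\nabla g\|\|\Delta g\|,\\ \|\nabla g\|_{L^6}^3\le C\|\nabla g\|\|\Delta g\|^2,\qquad\|\nabla g\|_{L^\infty}^2\le C\|\nabla g\|\|\nabla\Delta g\|.\end{gathered}\tag{2.2}$$
By scaling, these constants are the same on all discs $B_R$. The embedding $H^2(B_R)\subset L^\infty$ is uniform for $R\ge1$. For vector fields $G$ tangent to $\partial\Omega$ we use the standard estimate
$$\|G\|_{H^1}\le C\big(\|\operatorname{div}G\|+\|\operatorname{curl}G\|+\|G\|\big).\tag{2.3}$$

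**Proposition 2.2** (Moser–Trudinger inequality of Chang and Yang [4]). *The integral $\int_\Omega e^{2\pi g^2}dx$ is uniformly bounded over real $g\in H^1(\Omega)$ with $\int_\Omega g=0$ and $\|\nabla g\|\le1$.*

**Lemma 2.1.** *Let $0<\beta<2\pi$. For $0<T<1$ and vector-valued $u,g\in H^1(\Omega)$,*
$$\int_\Omega|u||g|^2\le\|u\|_{H^1}\Big(\sqrt{\beta^{-1}\log(1/T)}\,\|g\|^2+C_\beta\sqrt T\,\|g\|\|g\|_{H^1}\Big).$$

*Proof.* Let $\|u\|_{H^1}=1$. Proposition 2.2, applied to $|u|$ minus its mean, gives $\int e^{\beta|u|^2}\le C_\beta$. Put $A=\sqrt{\beta^{-1}\log(1/T)}$. Since $(|u|-A)_+^2\le\beta^{-1}e^{\beta(|u|^2-A^2)}$, we have $\|(|u|-A)_+\|\le C_\beta\sqrt T$. Now use $|u|\le A+(|u|-A)_+$ and $\|g\|_{L^4}^2\le C\|g\|\|g\|_{H^1}$. ∎

We also use stereographic coordinates. For complex-valued $w$, set
$$\Pi(w)=\frac{(2w,\,1-|w|^2)}{1+|w|^2},\qquad \mathcal Q(w)=\frac{2\bar w\sum_j(\partial_jw)^2}{1+|w|^2},\qquad \mathcal L(w)=\kappa^{-1}w_t-\Delta w+\mathcal Q(w).$$
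For $m=\Pi(w)$ we have $\tau=\Pi'(w)(\Delta w-\mathcal Q(w))$ and $m\times\Pi'(w)\xi=\Pi'(w)(i\xi)$. The tangential part of $-e_3$ is $\Pi'(w)w$. Hence, for any real function $h$, the map $\Pi(w)$ solves (2.1) with the control
$$u=-he_3+\Pi'(w)\big(\mathcal L(w)-hw\big).\tag{2.4}$$
For a real cut-off function $\psi$,
$$\mathcal L(\psi w)-\psi\mathcal L(w)=(\kappa^{-1}\psi_t-\Delta\psi)w-2\nabla\psi\cdot\nabla w+\mathcal Q(\psi w)-\psi\mathcal Q(w).\tag{2.5}$$

### 2.2. Main Results

**Theorem 2.1 (Lifespan Estimate).** *For $0<\beta<2\pi$ there is $c=c(\Omega,\alpha,\beta)>0$ with the following property. Let $m_0$ satisfy (1.2), put $X=1+\|\Delta m_0\|$, and let $\|u\|^2_{L^2(0,\infty;H^1)}\le K$. If $0<T<1$ and*
$$\Big[(TX^2)^{1/3}+TK\Big]\exp\Big(2\alpha\sqrt{\beta^{-1}TK\log(1/T)}\Big)\le c,\tag{2.6}$$
*then $T^*(m_0,u)>T$. In particular, for some $c'=c'(\Omega,\alpha)>0$,*
$$T^*(m_0,u)\ge \frac{c'}{X^2+K\log(2+K)}.\tag{2.7}$$

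**Theorem 2.2 (Blow-Up without Control).** *Let $\Omega$ be the unit disc and let $\eta>0$. There are smooth data $m_0^j$, equal to $e_3$ near $\partial\Omega$ and omitting the value $-e_3$, such that*
$$\|\nabla m_0^j\|^2\le16\pi+\eta,\qquad\|\Delta m_0^j\|\to\infty,\qquad T^*(m_0^j,0)\le C(\alpha,\eta)\,\|\Delta m_0^j\|^{-2}.$$

Define
$$\mathcal K(T)=\inf\big\{\|u\|^2_{L^2(0,T;H^1)}:\ T^*(m_0,u)\le T\big\}.$$

**Theorem 2.3 (Sharp Control Energy).** *Let $\Omega\subset\mathbb R^2$ be a bounded smooth domain, let $\alpha>0$, and fix $m_0$ satisfying (1.2). Then*
$$\lim_{T\to0}\ \frac{T\log(1/T)}{(\log\log(1/T))^2}\,\mathcal K(T)=\frac{\pi}{2\alpha^2}.\tag{2.8}$$
*Consequently:*

(i) *As $K\to\infty$,*
$$\inf\big\{T^*(m_0,u):\|u\|^2_{L^2(0,\infty;H^1)}\le K\big\}=\Big(\frac{\pi}{2\alpha^2}+o(1)\Big)\frac{(\log\log K)^2}{K\log K}.$$

(ii) *For all $T,\eta>0$ there is $u\in L^2(0,T;H^1)$ with $\|u\|_{L^1(0,T;H^1)}<\eta$ and $T^*(m_0,u)\le T$.*

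**Remark 2.1.** Both $\|u\|_{L^2_tL^2_x}$ and $\|\nabla u\|_{L^1_tL^2_x}$ are invariant under the parabolic scaling of (1.1). By (ii), the smallness condition in the global existence theorem of [11] cannot be moved from $L^2(0,T;L^2)$ to $L^1(0,T;H^1)$, even for constant $m_0$.

## 3. Lifespan of the Direct Problem

### 3.1. Energy Estimates and Continuation

The first two lemmas follow the local energy method of Struwe [14]; see also [7]. The point is to keep the exact coefficient of the last term in (3.1).

**Lemma 3.1.** *Let $m$ be a regular solution and let $\phi\in C^\infty(\overline\Omega)$. With $C=C(\alpha)$,*
$$\frac d{dt}\int\phi^2|\nabla m|^2+\alpha\int\phi^2|\tau|^2\le C\int|\nabla\phi|^2|\nabla m|^2+C\int\phi^2|\nabla u||\nabla m|+2\alpha\int\phi^2|u||\nabla m|^2.\tag{3.1}$$
*Moreover, $\frac d{dt}\|\nabla m\|^2+\alpha\|\tau\|^2\le C\|u\|^2$. If $u=0$, then $\frac d{dt}\|\nabla m\|^2=-2\alpha\|\tau\|^2$.*

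*Proof.* Insert (2.1) into $2\int\phi^2\nabla m:\nabla m_t$. After integration by parts, the terms $\alpha\tau+m\times\tau$ contribute at most
$$-2\alpha\int\phi^2|\tau|^2+C\int|\phi||\nabla\phi||\nabla m||\tau|.$$
Since $m\cdot\partial_jm=0$, the control terms satisfy
$$\partial_jm\cdot\partial_j\big(m\times u+\alpha u-\alpha(u\cdot m)m\big)=\partial_jm\cdot(m\times\partial_ju+\alpha\partial_ju)-\alpha(u\cdot m)|\partial_jm|^2 .$$
Young's inequality gives (3.1). The other statements follow by testing (2.1) with $\tau$. ∎

**Lemma 3.2.** *There is $\epsilon_0=\epsilon_0(\Omega)\in(0,1]$ such that the following hold for regular solutions.*

(i) *If $\phi\ge0$ is smooth and $\int_{\Omega\cap\operatorname{supp}\phi}|\nabla m|^2\le\epsilon_0$, then*
$$\|\phi\nabla m\|_{H^1}^2\le C\int\phi^2|\tau|^2+C\int(\phi^2+|\nabla\phi|^2)|\nabla m|^2 .$$

(ii) *If $T^*<\infty$, then for every $\varrho>0$,*
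$$\sup_{t<T^*}\ \sup_{a\in\mathbb R^2}\int_{\Omega\cap B_\varrho(a)}|\nabla m(t)|^2>\epsilon_0.$$

*By scaling, (ii) holds on every disc with the constant $\epsilon_0$ of the unit disc.*

*Proof.* Apply (2.3) to each component of $\phi\nabla m$, and use $|\Delta m|^2=|\tau|^2+|\nabla m|^4$. The embedding $W^{1,1}\subset L^2$ gives
$$\big\|\phi|\nabla m|^2\big\|\le C\sqrt{\epsilon_0}\,\Big(\|\phi\nabla m\|_{H^1}+\big\||\nabla\phi|\nabla m\big\|\Big).$$
For small $\epsilon_0$ the first term on the right is absorbed, which proves (i).

Suppose that (ii) fails. By Lemma 3.1, $\|\nabla m\|$ is bounded and $\tau\in L^2(0,T^*;L^2)$. Part (i) and a finite covering give $\Delta m\in L^2(0,T^*;L^2)$. Test the gradient of (2.1) with $-\nabla\Delta m$ and use (2.2) and $|m|=1$. As in [11, Section 3.2], this gives
$$\frac d{dt}\|\Delta m\|^2\le C\|\nabla m\|^2\|\Delta m\|^4+C\big(1+\|\Delta m\|^2\big)\|u\|_{H^1}^2 .$$
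By Gronwall's inequality $\|\Delta m\|$ is bounded on $[0,T^*)$, a contradiction. ∎

**Lemma 3.3.** *Fix $u$ and let $T<T^*(m_0,u)$. If data satisfying (1.2) converge to $m_0$ in $H^2$, then their solutions eventually exist on $[0,T]$ and converge to $m$ in $C([0,T];H^2)$.*

*Proof.* Let $m'$ be another solution and $\xi=m'-m$. Then $\xi_t-\alpha\Delta\xi-m'\times\Delta\xi=G$, where
$$G=\xi\times(\Delta m+u)+\alpha\big(|\nabla m'|^2m'-|\nabla m|^2m\big)-\alpha\big((u\cdot m')m'-(u\cdot m)m\big).$$
Put $k=1+\|m\|_{H^3}+\|u\|_{H^1}\in L^2(0,T)$. While $\|\xi\|_{H^2}\le1$,
$$\|G\|_{H^1}+\|\nabla m'\times\Delta\xi\|\le Ck\|\xi\|_{H^2}+C\|\nabla\xi\|_{L^\infty},$$
with $C$ depending on $\sup_t\|m\|_{H^2}$. Test the equation with $\xi$ and its gradient with $-\nabla\Delta\xi$. The term $m'\times\nabla\Delta\xi$ drops out, and (2.2) gives
$$\frac d{dt}\big(\|\xi\|^2+\|\Delta\xi\|^2\big)\le Ck^2\big(\|\xi\|^2+\|\Delta\xi\|^2\big).$$
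Gronwall's inequality and Proposition 2.1 complete the proof. ∎

### 3.2. The Lifespan Estimate

*Proof of Theorem 2.1.* Put
$$\varrho=(T/X)^{1/3},\qquad \phi_a=\chi(|x-a|/\varrho),\qquad y_a=\|\phi_a\nabla m\|^2,$$
and let $k=\|u(t)\|_{H^1}$ and $A=\sqrt{\beta^{-1}\log(1/T)}$. Since $|\nabla m_0|^2\le|\Delta m_0|$, we have $y_a(0)\le C\varrho X$. This is at most $\epsilon_0/32$ if $c$ is small.

The function $\sup_ay_a$ is continuous in time, and $\operatorname{supp}\phi_a$ is covered by 16 balls of radius $\varrho$. While $\sup_ay_a\le\epsilon_0/16$, Lemmas 3.1, 3.2(i) and 2.1 therefore give
$$y_a'+C^{-1}\|\phi_a\nabla m\|_{H^1}^2\le C\varrho^{-2}+Ck\sqrt{y_a}+2\alpha Aky_a+Ck\sqrt{Ty_a}\,\|\phi_a\nabla m\|_{H^1}.$$
By Young's inequality and $y_a\le1$,
$$y_a'\le C\varrho^{-2}+CTk^2+(2\alpha Ak+T^{-1})y_a .$$
We have $\int_0^Tk\,dt\le\sqrt{TK}$ and $\varrho X=T\varrho^{-2}=(TX^2)^{1/3}$. Thus, for $t\le T$, Gronwall's inequality bounds $y_a$ by a constant times the left side of (2.6). This is at most $\epsilon_0/32$ if $c$ is small. By continuity the bound holds for all $t<\min(T,T^*)$, and Lemma 3.2(ii) gives $T^*>T$.

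For (2.7), take $\beta=\pi$ and let $T$ be the right side of (2.7). For small $c'$ we have $TX^2\le c'$ and $TK\log(1/T)\le Cc'\log(1/c')$, so (2.6) holds. ∎

**Remark 3.1.** If the field entered only through $m\times u$, the last term of (3.1) would be absent. The same proof would then give $T^*\ge c/(X^2+K)$. The logarithmic loss in Theorem 2.3 is thus caused by the presence of the control in the damping term.

## 4. Blow-Up of the Uncontrolled Problem

### 4.1. Equivariant Maps

A map on $B_R$ is *equivariant* if $m(re^{i\vartheta})=(e^{i\vartheta}n(r),v_3(r))$. We call $v=(n,v_3)$ its profile. Likewise, a complex function is equivariant if it has the form $e^{i\vartheta}F(r)$. By uniqueness, (1.1) preserves equivariance when $u$ is a function of time multiplied by $e_3$. Set
$$\|g\|_*^2=\int_0^R|g|^2r\,dr,\qquad E(r_1,r_2)=\int_{r_1}^{r_2}\Big(|v_r|^2+\frac{|n|^2}{r^2}\Big)r\,dr,\qquad E=E(0,R)=\frac{\|\nabla m\|^2}{2\pi}.$$
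In this section $\tau$ also denotes the profile of the tension field. Define
$$b=e_3-v_3v,\qquad q=v_r+\frac br,\qquad \mathcal Z\xi=(1-v_3)\xi'+n\xi_3\quad\text{for }\xi=(\xi',\xi_3)\in\mathbb C\times\mathbb R .$$
The field $q$ is the one used by Gustafson, Kang and Tsai [8]. We have $|b|=|n|$, and tangent vectors satisfy $\xi_3=\xi\cdot b$. Hence $|\xi_3|\le|n||\xi|$. If $v(0)=e_3$, it also follows that
$$\int_0^{r_1}|q|^2r\,dr=E(0,r_1)-2\big(1-v_3(r_1)\big).\tag{4.1}$$
The two stereographic coordinates $F=n/(1+v_3)$ and $f=n/(1-v_3)=1/\bar F$ satisfy
$$dF(b)=-F,\qquad df(b)=f,\qquad|dF(\xi)|=\frac{|\xi|}{1+v_3},\qquad|df(\xi)|=\frac{|\xi|}{1-v_3}.\tag{4.2}$$
For tangent $\xi$ we have $\mathcal Z\xi=(1-v_3)^2df(\xi)$, so $\mathcal Z(v\times\xi)=-i\mathcal Z\xi$.

**Lemma 4.1.** *Let $D_rq$ be the tangential part of $q_r$. Then*
$$\tau=D_rq+\frac{1+v_3}{r}\,q,\qquad \mathcal Z\tau=(\mathcal Zq)_r+n|q|^2 .\tag{4.3}$$

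*Proof.* We have $\tau=D_rv_r+v_r/r+v_3b/r^2$ and $D_rb=-v_3v_r$, which give the first identity. Next, $q_r=D_rq-(q\cdot v_r)v$ and $\mathcal Zv=n$. Therefore
$$(\mathcal Zq)_r=\mathcal ZD_rq-(q\cdot v_r)n-(v_3)_r\,q'+n_rq_3 .$$
Substitute $v_r=q-b/r$ and $b=(-v_3n,\,1-v_3^2)$. The last three terms become $-n|q|^2+\frac{1+v_3}r\mathcal Zq$. ∎

**Lemma 4.2.** *Suppose $E\le9$. If $v_3$ vanishes at an endpoint of $[r_1,r_2]\subset[0,R]$, then $E(r_1,r_2)\ge2-C(r_1/r_2)^2$.*

*Proof.* Suppose that $r_1>0$ and $v_3(r_1)=0$. Put $\zeta=|v_3|$ and
$$g(r)=\tanh\int_r^{r_2}\frac{1+\zeta}{2r'}\,dr'.$$
Since $|\zeta_r|\le|n||v_r|$,
$$-2\big(g(1-\zeta)\big)_r=(1-g^2)\frac{|n|^2}r+2g\zeta_r\le\frac{|n|^2}r+r|v_r|^2 .$$
Integration gives $E(r_1,r_2)\ge2g(r_1)$. As $1-\zeta\le|n|^2$, we have $g(r_1)\ge\tanh(\log(r_2/r_1)-9/2)$. Now use $\tanh x\ge1-2e^{-2x}$. The other endpoint is handled by the change of variable $r\mapsto1/r$, and $r_1=0$ by a limit. ∎

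The one-dimensional Sobolev inequality in the variable $\log r$ also gives
$$\sup_{[r_1,2r_1]}|n|^2\le C\,E(r_1,2r_1).\tag{4.4}$$

### 4.2. Collapse of a Bubble–Antibubble Pair

For small $\mu>0$ and $s\in S=[-\frac1{2\alpha},\frac1{2\alpha}]$, put
$$p_s=\mu\bar\kappa(-1+is),\qquad V_s(x)=\frac{x}{\bar p_s+|x|^2}\quad(x\in\mathbb C).$$
Since $\operatorname{Im}p_s=\mu(1+\alpha s)\ge\mu/2$, the function $V_s$ is smooth and bounded. The profile of $\Pi(V_s)$ has $f=p_s/r+r$. With $A=r^2+|p_s|^2/r^2$,
$$\int_{\mathbb R^2}|\nabla\Pi(V_s)|^2=2\pi\int_0^\infty\frac{8A}{(1+A+2\operatorname{Re}p_s)^2}\frac{dr}r\le16\pi+C_1\mu,\tag{4.5}$$
where $C_1=C_1(\alpha)$. Here we used the subadditivity of $A\mapsto A/(1+A)^2$.

**Proposition 4.1.** *There is $\mu_0(\alpha)>0$ such that the following holds for $\mu\le\mu_0$ and $R\ge\mu^{-1/2}$. Let $s\mapsto m_s\in H^2(B_R)$, $s\in S$, be a continuous family of equivariant data satisfying (1.2) and*
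$$\|\nabla m_s\|^2\le16\pi+(C_1+2)\mu,\qquad\sup_{B_2}|m_s-\Pi(V_s)|\le\mu .\tag{4.6}$$
*Then $T^*(m_s,0)\le\frac12\mu\log(1/\mu)$ for some $s\in S$.*

The picture of blow-up as a codimension-one event in the phase of the bubble comes from [1]. Scale and phase are combined into one complex parameter in [6, 15]. The moment $P$ below is analogous to the logarithmically corrected scale used by Rodriguez [13] for two-bubble wave maps.

*Proof.* Put
$$\Lambda=\log(1/\mu),\qquad t_1=\tfrac12\mu\Lambda,\qquad\rho=\mu^{1/2}\Lambda^{3/8}.$$
Constants depend only on $\alpha$. The notation $o(\cdot)$ refers to $\mu\to0$, uniformly in all other quantities.

Suppose that every solution is regular on $[0,t_1]$. By equivariance and continuity, $v(0,t)=e_3$. With $\mathcal D(t)=\int_0^t\|\tau\|_*^2\,dt'$, we have $E|_t+2\alpha\mathcal D(t)\le8+C\mu\le9$. Define
$$P=\int_0^{2\rho}\chi(r/\rho)(1-v_3)\,n\,dr,\qquad\Theta=\int_0^\rho|n|^2n\,\frac{dr}r .$$
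In Steps 1–3 we fix $s$ and work on the largest interval $[0,t']\subset[0,t_1]$ on which $\mathcal D\le\mu\Lambda^{1/4}$. Since $|v_t|=|\kappa||\tau|$, on this interval
$$\|v(t)-v(0)\|_*\le|\kappa|\int_0^{t'}\|\tau\|_*\,dt\le C\mu\Lambda^{5/8}=o(\rho^2).\tag{4.7}$$

Step 1: *Distribution of the energy.*

At $t=0$ we have $v_3=-1+o(1)$ on $[\rho^2/2,\rho^2]$ and on $[\rho,2\rho]$. By (4.7), $v_3(\cdot,t)$ is negative somewhere in each of these intervals. Its first zero $\lambda=\lambda(t)$ therefore satisfies $\lambda\le\rho^2$. In the same way, $v_3(\cdot,t)$ takes both signs in $[1/2,2]$, so it has a zero $\lambda'$ there.

Apply Lemma 4.2 to $[0,\lambda]$, $[\lambda,\rho]$, $[2\rho,\lambda']$ and $[\lambda',R]$. Each carries energy at least $2-C\rho^2$. Hence
$$E(\rho,2\rho)\le C\rho^2,\qquad E(0,2\rho)\le4+C\rho^2.$$
By (4.4) and (4.1),
$$|n|\le C\rho\ \text{ and }\ v_3<0\quad\text{on }[\rho,2\rho],\qquad\int_0^{2\rho}|q|^2r\,dr\le C\rho^2 .\tag{4.8}$$
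Splitting $[0,R]$ instead at $\lambda$, $\sqrt\lambda$ and $\lambda'$ gives $E\ge8-C(\lambda+\mu)$. Therefore
$$\mathcal D(t)\le C(\lambda(t)+\mu).\tag{4.9}$$

Step 2: *Shape of the inner bubble.*

Let $\omega=n(\lambda)$, so that $|\omega|=1$. By (4.2),
$$(F/r)_r=dF(q)/r,\qquad (rf)_r=r\,df(q).$$
We integrate these from $\lambda$, using the Cauchy–Schwarz inequality and (4.8). On $(0,\lambda]$, where $v_3\ge0$, we obtain $|F-\omega r/\lambda|\le C\rho$. For $\lambda\le r\le2\rho$ we obtain $|f-\omega\lambda/r|\le C\rho$ as long as $v_3\le1/2$. This bound forces $v_3\le C\rho$, so it holds on all of $[\lambda,2\rho]$. Thus
$$\Big|v-\frac{(2\omega\lambda r,\ \lambda^2-r^2)}{\lambda^2+r^2}\Big|\le C\rho\quad\text{on }[0,2\rho].$$
Insert this into the definitions of $P$ and $\Theta$. Using $\lambda\le\rho^2$ and $\int|n|^2dr/r\le9$, we find
$$P=4\omega\lambda\log(\rho/\lambda)+O(\rho^2),\qquad\Theta=\frac\pi2\,\omega+o(1).\tag{4.10}$$
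At $t=0$, by (4.6), $v$ is within $C\rho$ on $[0,2\rho]$ of the profile with $f=p_s/r$. The same computation gives
$$P(0)=4p_s\log(\rho/|p_s|)+O(\rho^2)=2p_s\Lambda+o(\mu\Lambda).\tag{4.11}$$

Step 3: *Evolution of $P$.*

We have $\partial_t[(1-v_3)n]=\mathcal Zv_t-2n\,\partial_tv_3$ and $\mathcal Zv_t=\bar\kappa\mathcal Z\tau$. Also,
$$\int|n||\partial_tv_3|\,dr\le\int|n|^2|v_t|\,dr\le C\|\tau\|_*.$$
For almost every $t$ we have $m(t)\in H^3$, so $q$ is bounded and $\mathcal Zq\to0$ as $r\to0$. Lemma 4.1 now gives
$$P'=-\bar\kappa\int_\rho^{2\rho}\partial_r[\chi(r/\rho)]\,\mathcal Zq\,dr+O\Big(\int_0^{2\rho}|q|^2dr+\|\tau\|_*\Big).\tag{4.12}$$

On $[\rho,2\rho]$,
$$\mathcal Zq=(1-v_3)\Big(n_r+\frac nr\Big)+n\,(v_3)_r=2\Big(n_r+\frac nr\Big)+O\Big(\rho^2\Big(|v_r|+\frac{|n|}r\Big)\Big).$$
The error term contributes $O(\rho^2)$ to (4.12). In the main term write $n=2r+\tilde n$. The part $2r$ contributes exactly $8\bar\kappa$. At $t=0$ we have $|\tilde n|\le C\mu/\rho$ on $[\rho,2\rho]$. By (4.7), it follows that $\int_\rho^{2\rho}|\tilde n|\,dr=o(\rho^2)$ for all $t\le t'$. After an integration by parts, $\tilde n$ therefore contributes $o(1)$.

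To bound $\int_0^{2\rho}|q|^2dr$, note that (4.3) gives
$$\Big||q|_r+\frac{1+v_3}r|q|\Big|\le|\tau|.$$
On $(0,\lambda]$ this implies $(r|q|)_r\le r|\tau|$, so $|q|\le\|\tau\|_*$ there. On $[\lambda,2\rho]$ we have $1+v_3\le2|n|^2$, so $\int_\lambda^{2\rho}(1+v_3)\,dr/r\le18$. By (4.8), $|q|\le C$ at some point of $[\rho,2\rho]$. Integrating from that point yields
$$|q(r)|\le C\big(1+\|\tau\|_*\sqrt{\log(4\rho/r)}\big)\quad\text{on }[\lambda,2\rho].$$
Consequently $\int_0^{2\rho}|q|^2dr\le C\rho(1+\|\tau\|_*^2)$.

Integrate (4.12) in time and use (4.7) and (4.11). We obtain
$$P=2\mu\Lambda\big(\Gamma(s,t)+o(1)\big),\qquad\Gamma(s,t)=\bar\kappa\Big(-1+\frac{2t}{t_1}+is\Big).\tag{4.13}$$
Since $\log(\rho/\lambda)\ge\Lambda/3$, comparison with (4.10) gives $\lambda\le C\mu$. Then (4.9) gives $\mathcal D(t')\le C\mu<\mu\Lambda^{1/4}$. Hence $t'=t_1$, and (4.10) and (4.13) hold on the whole rectangle $S\times[0,t_1]$.

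Step 4: *Winding number.*

By Lemma 3.3, the solution is continuous in $(s,t)$ with values in $H^2\subset C^{1/2}$. In particular, $|n|/\sqrt r$ is bounded on the rectangle, and $\Theta$ is continuous there. By (4.10), $\Theta$ has no zero.

On the boundary of the rectangle, $|\Gamma|\ge c(\alpha)>0$. Since $\rho^2=o(\mu\Lambda)$, (4.10) and (4.13) give $\omega=\Gamma/|\Gamma|+o(1)$ there. So $\Theta$ has the same winding number along the boundary as $\Gamma$, namely $\pm1$. This is impossible for a continuous function without zeros on a rectangle. ∎

Fix $\mu\le\mu_0$ with $\frac12\mu\log(1/\mu)\le1$. Choose $R_1\ge2$ so large that
$$W_s=\chi(|x|/R_1)\,V_s$$
satisfies $\int|\nabla\Pi(W_s)|^2\le16\pi+(C_1+1)\mu$ for all $s\in S$. Put $R_0=\max(4R_1,\mu^{-1/2})$. There is $\eta_0>0$, independent of $R\ge R_0$, such that
$$\|w_s-W_s\|_{H^2(B_R)}\le\eta_0\quad\Longrightarrow\quad m_s=\Pi(w_s)\text{ satisfies (4.6)}.\tag{4.14}$$

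*Proof of Theorem 2.2.* Choose $\mu$ above so that also $(C_1+1)\mu\le\eta$. For each integer $j\ge R_0$, Proposition 4.1 gives $s_j$ such that the solution on $B_j$ with datum $\Pi(W_{s_j})$ blows up by time $1$. Put $m_0^j(x)=\Pi(W_{s_j}(jx))$. By scaling, its energy is unchanged, $T^*(m_0^j,0)\le j^{-2}$, and $\|\Delta m_0^j\|$ is comparable to $j$. ∎

## 5. Construction of Nearly Optimal Controls

Keep $W_s$ and $\eta_0$ as above, and fix $\sigma\ge1$. For a large parameter $N$, put
$$R=N^3,\qquad h=\frac{\log N}{2\alpha\sigma},\qquad\delta=e^{-\kappa h\sigma},\qquad\text{so that }|\delta|^2=N^{-1}.$$
In this section constants may depend on $\Omega,\alpha,m_0,\sigma$, but not on $N$. The notation $o(1)$ refers to $N\to\infty$.

### 5.1. Amplification by a Uniform Field

**Lemma 5.1.** *There are equivariant functions $Y_s$, $s\in S$, independent of $N$, supported in a fixed disc and bounded in every $C^k$, with the following property. For all large $N$ there is $s\in S$ such that the solution $M$ on $B_R$ with datum $\Pi(\delta Y_s)$ and control $-h\mathbf 1_{[0,\sigma]}(t)e_3$ has lifespan $t^*\in(\sigma,\sigma+1]$.*

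*Proof.* The operator $e^{\kappa\sigma\Delta}$ is a bounded radial Fourier multiplier without zeros. It therefore maps the equivariant $C_c^\infty$ functions onto a dense subset of the equivariant part of $H^2(\mathbb R^2)$. Approximate $W_s$ at finitely many values of $s$ and interpolate linearly. This gives a continuous family $Y_s$ with
$$\|e^{\kappa\sigma\Delta}Y_s-W_s\|_{H^2(\mathbb R^2)}\le\eta_0/2 .$$

Let $M_s$ be the solution with datum $\Pi(\delta Y_s)$. While $t\le\sigma$ and $M_s$ omits $-e_3$, write $M_s=\Pi(a(t)y)$ with $a(t)=e^{\kappa h(t-\sigma)}$. By (2.4), $y(0)=Y_s$ and
$$y_t-\kappa\Delta y=G,\qquad G=-\frac{2\kappa|a|^2\,\bar y\sum_j(\partial_jy)^2}{1+|a|^2|y|^2}.$$
Put $y^0=\chi(4|x|/R)\,e^{\kappa t\Delta}Y_s$ and $z=y-y^0$. The functions $e^{\kappa t\Delta}Y_s$, $0\le t\le\sigma$, form a bounded set in the Schwartz class. Hence $y^0$ is bounded in $H^3$ and $\|(\partial_t-\kappa\Delta)y^0\|_{H^1}=o(1)$. Also $\partial_\nu z=0$, and $z(0)=0$ for large $N$.

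While $\|z\|_{H^2}\le1$, (2.2) gives $\|G\|_{H^1}\le C|a|^2(1+\|\nabla\Delta z\|^{1/2})$. Therefore
$$\frac12\frac d{dt}\big(\|z\|^2+\|\Delta z\|^2\big)+\alpha\|\nabla\Delta z\|^2\le\Big(C|a|^2\big(1+\|\nabla\Delta z\|^{1/2}\big)+o(1)\Big)\big(1+\|\nabla\Delta z\|\big).$$
Since $|a|\le1$, Young's inequality bounds the time derivative by $C|a|^2+o(1)$. Moreover, $\int_0^\sigma|a|^2dt\le(2\alpha h)^{-1}=o(1)$. Thus $\|z\|_{H^2}=o(1)$, uniformly in $s$.

In particular, $M_s$ stays away from $-e_3$ and bounded in $H^2$. By continuation, the estimate holds on $[0,\sigma]$. So $M_s(\sigma)=\Pi(y(\sigma))$ with $\|y(\sigma)-W_s\|_{H^2}\le\eta_0$. This family is equivariant, and it is continuous in $s$ by Lemma 3.3. Now apply (4.14) and Proposition 4.1. ∎

Next we make this solution start from $e_3$ and equal $e_3$ near $\partial B_R$.

**Lemma 5.2.** *For large $N$ there is a regular solution $\widehat M$ on $B_R\times[-2,t^*)$, with control $-h\mathbf 1_{[0,\sigma]}(t)e_3+U$, such that:*

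(i) *$\widehat M=e_3$ and $U=0$ whenever $t\le-1$ or $|x|\ge R/2+1$;*

(ii) *$\int_{-2}^{t^*}\|U\|_{H^1}^2\,dt\le C/N$;*

(iii) *$\sup_{t<t^*}\|\widehat M(t)\|_{H^2}=\infty$.*

*Proof.* For $t\le0$, put $\widehat M=\Pi\big((1+t)_+\delta Y_s\big)$ and define $U$ by (2.4) with $h=0$. This part of $U$ has energy at most $C|\delta|^2=C/N$.

For $t\ge0$ we cut off $M$. By (3.1) with $\phi=1$,
$$\|\nabla M\|^2\le C|\delta|^2e^{2\alpha h\sigma}=C.$$
Then (3.1) with $\phi=1-\chi(8|x|/R)$ gives
$$\int_{|x|\ge R/4}|\nabla M(t)|^2\le CNR^{-2},\qquad0\le t<t^*.\tag{5.1}$$
By (4.4) and continuity in time, $M=\Pi(w)$ in $|x|\ge R/4$, where $w=e^{i\vartheta}F(r,t)$ and $|F|\le C\sqrt N/R$. On $I=[R/2-3,R/2+4]$ we have $\|F(t)\|_{H^1(I)}\le C\sqrt N/R$ and $F(\cdot,0)=0$.

Put $\epsilon_1=h\sqrt N/R=o(1)$. For a cut-off function $\varphi\in C_c^\infty(I)$,
$$(\partial_t-\kappa\partial_r^2)(\varphi F)=G_1,\qquad|G_1|\le C\big(h|F|+|F_r|+|F_r|^2\big)\mathbf 1_{\operatorname{supp}\varphi}.$$
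The spatial derivative of the kernel of $e^{\kappa t\partial_r^2}$ has $L^p(\mathbb R)$ norm $Ct^{-1+1/(2p)}$. Since $\|G_1\|_{L^\infty_tL^1_r}\le C\epsilon_1$, Duhamel's formula with $p=4$ gives $\|F_r\|_{L^\infty_tL^4_r}\le C\epsilon_1$ on $[R/2-2,R/2+3]$.

Now take $\varphi$ supported in this smaller interval, so that $\|G_1\|_{L^\infty_tL^2_r}\le C\epsilon_1$. Duhamel's formula with $p=2$ and the energy estimate give, on $[R/2,R/2+1]$,
$$\|F\|_{L^\infty_tW^{1,\infty}_r}+\|F_{rr}\|_{L^2_tL^2_r}\le C\epsilon_1 .$$

Let $\psi=\chi(|x|+1-R/2)$. Put $\widehat M=M$ for $|x|\le R/2$ and $\widehat M=\Pi(\psi w)$ elsewhere. By (2.4) and (2.5), the additional control $U$ is supported in $R/2\le|x|\le R/2+1$. There it satisfies $|U|+|\nabla U|\le C(|F|+|F_r|+|F_{rr}|)$. Its energy is therefore at most $CR\epsilon_1^2=Ch^2N^{-2}\le C/N$. This proves (i) and (ii).

If (iii) failed, $\nabla M$ would be bounded in $L^4(B_{R/2})$ on $[0,t^*)$. Together with (5.1), this would contradict Lemma 3.2(ii) on $B_R$. ∎

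### 5.2. The Sharp Control Energy

*Proof of Theorem 2.3.* Put $N=\log(1/T)$. The proof is divided into five steps.

Step 1: *Lower bound.*

Let $0<\theta<1$ and
$$K=\theta^2\,\frac{\pi}{2\alpha^2}\,\frac{(\log N)^2}{TN}.$$
Choose $\beta<2\pi$ with $\theta'=\theta\sqrt{2\pi/\beta}<1$. The exponential in (2.6) equals $N^{\theta'}$, and the bracket is $O((\log N)^2/N)$. So (2.6) holds for small $T$, and $\mathcal K(T)\ge K$. Letting $\theta\to1$ gives the lower bound in (2.8).

Step 2: *Flattening the state near the boundary.*

Fix $\sigma\ge1$ and $x_0\in\partial\Omega$. Put
$$\varepsilon=\sqrt{T/(\sigma+3)},\qquad d=\varepsilon R=\varepsilon N^3,\qquad x_1=x_0-3d\,\nu(x_0).$$
For small $T$ we have $B_{3d}(x_1)\subset\Omega$. The problem is invariant under rotations of $\mathbb R^3$, so we may assume that $m_0(x_1)=e_3$.

Let $m^\circ$ be the uncontrolled solution with datum $m_0$. It is regular on a fixed time interval, and
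$$\|m^\circ(t)-m_0\|_{L^\infty}\le C\|m^\circ(t)-m_0\|^{1/2}\|m^\circ(t)-m_0\|_{H^2}^{1/2}\le Ct^{1/4}.$$
Since $m_0\in C^{1/2}$, we can write $m^\circ=\Pi(w^\circ)$ on $B_{3d}(x_1)\times[0,T]$, with $|w^\circ|\le Cd^{1/2}$. Set
$$\psi=1-\min(1,t/\varepsilon^2)\,\chi(|x-x_1|/d),\qquad w^\flat=\psi w^\circ .$$
Let $m^\flat=\Pi(w^\flat)$ in $B_{3d}(x_1)$ and $m^\flat=m^\circ$ elsewhere. Then $m^\flat$ solves (1.1) with the control $u^\flat=\Pi'(w^\flat)\mathcal L(w^\flat)$, which is supported in $\overline{B_{2d}(x_1)}$. For $t>\varepsilon^2$ we have $m^\flat=e_3$ and $u^\flat=0$ in $B_d(x_1)$.

On $B_{3d}(x_1)$, both $w=w^\circ$ and $w=w^\flat$ satisfy
$$\begin{gathered}\|w\|_{L^\infty}+\|\nabla w\|\le Cd^{1/2},\qquad\|\nabla w\|_{L^4}\le C,\\ \|D^2w\|\le Cd^{-1/2},\qquad\|\nabla w\|_{L^\infty}\le C\big(d^{-1/2}+\|m^\circ\|_{H^3}\big).\end{gathered}$$
Hence $\|\mathcal Q(w)\|\le C$ and
$$\|\nabla\mathcal Q(w)\|\le C\|\nabla w\|_{L^\infty}\big(\|\nabla w\|_{L^4}^2+\|w\|_{L^\infty}\|D^2w\|\big)\le C\|\nabla w\|_{L^\infty}.$$
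Since $\varepsilon\le d\le1$, the linear terms on the right of (2.5) have $H^1$ norm at most $C\varepsilon^{-2}d^{1/2}$. Multiplication by $\Pi'(w^\flat)$ is uniformly bounded on $H^1_0(B_{3d}(x_1))$, by the $L^4$ bound on $\nabla w^\flat$. As $\mathcal L(w^\circ)=0$, we get $\|u^\flat\|_{H^1}\le C(\varepsilon^{-2}d^{1/2}+\|m^\circ\|_{H^3})$. Thus
$$\|u^\flat\|^2_{L^2(0,T;H^1)}\le C\Big(\frac dT+1\Big)\le\frac C{TN}.\tag{5.2}$$

Step 3: *Extending the uniform field.*

Let $\ell$ be the Moser function
$$\ell(x)=\min\Big\{1,\ \frac{\log_+(1/|x-x_0|)}{\log(1/(4d))}\Big\}.$$
It equals $1$ on $B_d(x_1)$. The set $\Omega\cap\partial B_r(x_0)$ has length $\pi r+O(r^2)$, and $\log(1/(4d))=(\frac12+o(1))N$. Therefore
$$\|\nabla\ell\|^2=\frac{2\pi+o(1)}N,\qquad\|\ell\|_{L^4}\le\frac CN .$$
Define
$$u^{\rm a}(x,t)=-\varepsilon^{-2}h\,\mathbf 1_{[0,\sigma]}(\varepsilon^{-2}t-2)\,\ell(x)\,m^\flat(x,t).$$
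Since $|m^\flat|=1$ and $\|\nabla m^\flat\|_{L^4}\le C$,
$$\|\ell m^\flat\|_{H^1}^2=\|\nabla\ell\|^2+\int_\Omega\ell^2\big(1+|\nabla m^\flat|^2\big)=\frac{2\pi+o(1)}N .$$
Consequently
$$\|u^{\rm a}\|_{L^2(0,T;H^1)}^2=\frac{\sigma h^2}{\varepsilon^2}\cdot\frac{2\pi+o(1)}N=\frac{\sigma+3}{\sigma}\Big(\frac{\pi}{2\alpha^2}+o(1)\Big)\frac{(\log N)^2}{TN}.\tag{5.3}$$

Step 4: *Gluing.*

Take $\widehat M$ and $U$ from Lemma 5.2. Extend $\widehat M-e_3$ by zero outside $B_R$, and extend $U$ by zero outside $B_R\times[-2,t^*)$. Let $T_1=\varepsilon^2(t^*+2)\le T$. Put
$$m=m^\flat+(\widehat M-e_3)\Big(\frac{x-x_1}\varepsilon,\frac t{\varepsilon^2}-2\Big)\quad(t<T_1),$$
$$u=u^{\rm a}+u^\flat+\varepsilon^{-2}U\Big(\frac{x-x_1}\varepsilon,\frac t{\varepsilon^2}-2\Big).$$
The map $m$ has the regularity of a regular solution on compact subintervals of $[0,T_1)$. It satisfies the boundary condition and starts from $m_0$. We check the equation in two regions.

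- Where $t\le\varepsilon^2$ or $x\notin B_d(x_1)$, we have $m=m^\flat$ and $u=u^\flat+u^{\rm a}$. The field $u^{\rm a}$ is parallel to $m$ there, so it does not act.
- Where $t>\varepsilon^2$ and $x\in B_d(x_1)$, we have $m^\flat=e_3$, $u^\flat=0$ and $\ell=1$. So $(m,u)$ is the parabolic rescaling of the pair in Lemma 5.2.

Thus $m$ solves (1.1). By uniqueness and Lemma 5.2(iii), $T^*(m_0,u)=T_1\le T$.

The last term of $u$ has energy at most $C\varepsilon^{-2}/N\le C/(TN)$. By (5.2), the last two terms of $u$ are therefore negligible compared with (5.3). Hence
$$\limsup_{T\to0}\frac{TN}{(\log N)^2}\,\mathcal K(T)\le\frac{\sigma+3}\sigma\cdot\frac\pi{2\alpha^2}.$$
Letting $\sigma\to\infty$ completes the proof of (2.8).

Step 5: *Consequences.*

Fix $\theta>0$ and take
$$T=\theta\,\frac{\pi}{2\alpha^2}\,\frac{(\log\log K)^2}{K\log K}.$$
By (2.8), $\mathcal K(T)=(\theta^{-1}+o(1))K$ as $K\to\infty$. For large $K$, the infimum in (i) is therefore at most $T$ if $\theta>1$, and at least $T$ if $\theta<1$. This proves (i).

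A control supported in $[0,T']$ satisfies $\|u\|_{L^1_tH^1_x}^2\le T'\|u\|^2_{L^2_tH^1_x}$. Since $T'\mathcal K(T')\to0$ as $T'\to0$, statement (ii) follows. ∎
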